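\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\id{\operatorname{id}}
\newcommand\diag{\operatorname{diag}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\newcommand\R{{\mathbb R}}
\newcommand\K{\mathcal{K}}
\newcommand\KL{\mathcal{KL}}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\cV{\mathcal V}
\newcommand\nrm[1]{\|#1\|_\infty}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Proof of the Relaxed ISS Small-Gain Theorems by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

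\begin{abstract}
We give a short, self-contained proof of the relaxed small-gain theorems of Geiselhart and Wirth. These theorems establish input-to-state stability (ISS) for finite networks of discrete-time systems with globally $\K$-bounded dynamics, from finite-step estimates whose internal gains are combined by maximization. The required $\Omega$-path is obtained by eliminating one subsystem at a time, with no use of cycles or of iterates of the gain map. Sampling this path gives a Lyapunov function that is halved over each block of steps, down to a level set by the input, and the ISS estimate can then be written down directly. One argument covers both the maximum and the additive form of the input, and shows that the auxiliary condition on the path in the original theorems is not needed for ISS. The characterization of exponential ISS by linear gains is recovered as well.
\end{abstract}

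\begingroup
\small \textbf{Keywords:}
input-to-state stability, small-gain conditions, finite-step Lyapunov functions, discrete-time systems, Fourier--Motzkin elimination
\endgroup

\section{Introduction}\label{sec:intro}

Small-gain theorems deduce the stability of a network from estimates on its components. In the framework of input-to-state stability (ISS) they go back to \cite{JTP94,JMW96} for two subsystems and to \cite{DRW07,DRW10} for general networks. Discrete-time versions are found in \cite{JW01,LHJ12}. All of these start from subsystems that are stable in isolation.

Geiselhart and Wirth \cite{GW} removed this restriction by asking for an estimate only after $M$ steps of the coupled dynamics, in the spirit of \cite{AP98}. Their main results are a small-gain theorem in which the input enters through a maximum \cite[Theorem~5.1]{GW}, one in which it enters additively \cite[Theorem~5.4]{GW}, and the necessity of the conditions for exponentially ISS systems \cite[Theorem~5.9]{GW}. Their proof has three layers. The existence of an $\Omega$-path, that is, a curve along which the gain map decreases strictly in every component, is quoted from \cite[Theorem~5.2]{DRW10}. A dissipative Lyapunov function is built from the path, separately for the two forms of the input. Finally, ISS is derived by an invariant set argument and a comparison lemma.

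Later work has shortened parts of this argument. Noroozi, Geiselhart, Gr\"une, R\"uffer and Wirth \cite[Theorem~10]{NGGRW} treat the maximum form for continuous data under weaker gain conditions. They also quote the existence of the path, and they reach ISS by rescaling their Lyapunov function and returning to the proof of \cite[Theorem~4.1]{GW}. For the path itself, the shortest construction known to us is the formula
\begin{equation}\label{eq:closure}
 r\mapsto \max_{0\le k<N}T^k(r,\ldots,r)
\end{equation}
of Karafyllis and Jiang \cite{KJ11}, where $T$ is the gain map and $N$ the number of subsystems; see also \cite{R17}. It rests on the description of the small-gain condition by cycles \cite[Theorem~6.4]{R10} and on the removal of cycles from walks. Moreover, \eqref{eq:closure} need not decay strictly in every component, as $T(s_1,s_2)=(2s_2,0)$ shows. To obtain an $\Omega$-path from it, one has to enlarge the gains, show that the small-gain condition survives, and regularize the result. Enlarged gains are also used for infinite networks \cite{Kawan}.

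The proof given here has three short steps.
\begin{enumerate}
\item \emph{Elimination} (Lemma~\ref{lem:elim}). Strict decay confines the last component of the path between lower and upper bounds that depend on the other components. The compatibility of these bounds is a problem of the same type with one subsystem fewer. We solve it by induction and take a midpoint.
\item \emph{Sampling} (Proposition~\ref{prop:path}). A polygon inscribed in this path satisfies $T(\sigma(r))\le\sigma(r/2)$. It has the regularity of an $\Omega$-path, and it makes the decay rate linear.
\item \emph{Iteration} (Proposition~\ref{prop:iss}). With a linear decay rate, the ISS bound is an explicit formula.
\end{enumerate}
The first step works directly from the small-gain condition and yields strict decay at once. Thus cycles, walks, the asymptotics of $T^k$ and the enlargement of gains all disappear from the construction. The second step makes the invariant set argument and the comparison lemma unnecessary. The additive theorem turns out to be an instance of the maximum theorem. No result from the literature is used in the proofs.

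The ingredients have the following origins. The first step is Fourier--Motzkin elimination \cite[Section~12.2]{Sch86}, applied to functions instead of numbers, and the reduced gains are formed as in Gaussian elimination over path algebras \cite{Car71}. For two subsystems it amounts to the choice of a function between two gains in \cite{JMW96}. The closest work for networks is that of Dashkovskiy and Kosmykov \cite{DK}, who aggregate certain types of subgraphs and recover an $\Omega$-path from one for the smaller network. Repeated use of the theorem for two subsystems is illustrated in \cite[Section~3]{JL26}. We have not seen the elimination of an arbitrary node used as an existence proof for $\Omega$-paths. Piecewise linear paths occur in \cite{DRW10}, and rescaling to a linear decay rate is a familiar device, cf.\ \cite{GK14}. The passage from sums to maxima uses the weak triangle inequality of \cite{JTP94}, as in \cite{DKW}.

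The paper is arranged as follows. Sections~\ref{sec:prel} and~\ref{sec:prob} fix the notation and the problem. Section~\ref{sec:path} constructs the path, and Section~\ref{sec:lyap} gives the ISS estimate. The small-gain theorems are stated and proved in Section~\ref{sec:sgt}. Section~\ref{sec:example} carries out the elimination in an example.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and comparison functions}

We write $\N=\{0,1,\ldots\}$ and $\R_+=[0,\infty)$. For vectors, $\le$ and $<$ are meant in every component. The classes $\K$, $\Ki$ and $\KL$ have their usual meaning. For functions on $\R_+$, the relation $\alpha<\beta$ means that $\alpha(r)<\beta(r)$ for all $r>0$, and $\alpha^k$ is the $k$-fold composition. A function $\rho$ on $\R_+$ is \emph{positive definite} if it is continuous, $\rho(0)=0$ and $\rho>0$.

The class $\Ki$ is closed under composition, inversion, sums, positive multiples, and finite maxima and minima. Nondecreasing functions commute with finite maxima. We use these facts without comment.

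\subsection{Small-gain conditions}

A \emph{gain map} is a map $T:\R^N_+\to\R^N_+$ of the form
\[
 [T(s)]_i=\max_{1\le j\le N}t_{ij}(s_j),\qquad t_{ij}\in\Ki\cup\{0\}.
\]
Gain maps are monotone. If $D=\diag(d_i)$ acts by $[D(s)]_i=d_i(s_i)$ with $d_i\in\Ki$, then $T\circ D$ and $D\circ T$ are gain maps, with entries $t_{ij}\circ d_j$ and $d_i\circ t_{ij}$, respectively.

\begin{definition}
A gain map $T$ satisfies the \emph{small-gain condition}, written $T\not\ge\id$, if $s=0$ is the only vector in $\R^N_+$ with $T(s)\ge s$. A \emph{decay path} for $T$ is a tuple $\sigma\in\Ki^N$ with $T(\sigma(r))<\sigma(r)$ for all $r>0$, that is,
\begin{equation}\label{eq:decaypath}
 t_{ij}\circ\sigma_j<\sigma_i\qquad\text{for all }i,j.
\end{equation}
It is an \emph{$\Omega$-path} if, in addition, all $\sigma_i$ and $\sigma_i^{-1}$ are locally Lipschitz on $(0,\infty)$.
\end{definition}

The last requirement is the regularity asked for in \cite[Definition~5.1]{DRW10}.

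\section{Problem statement}\label{sec:prob}

The system under study is
\begin{equation}\label{eq:sys}
 x(k+1)=G(x(k),u(k)),\qquad k\in\N,
\end{equation}
with input $u(k)\in\R^m$ and state $x=(x_1,\ldots,x_N)\in\R^n$, where $x_i\in\R^{n_i}$ is the state of the $i$th subsystem. The solution with initial value $\xi$ is $x(k,\xi,u)$. Inputs are bounded, and $\nrm{u}=\sup_k|u(k)|$. None of the properties below depends on the norm on $\R^n$, so we take $|\xi|=\max_i|\xi_i|$.

As in \cite{GW}, the map $G$ need not be continuous, but is subject to the following condition.

\begin{assumption}\label{ass:K}
The map $G$ is \emph{globally $\K$-bounded}: for some $\omega_1,\omega_2\in\K$,
\[
 |G(\xi,\mu)|\le\omega_1(|\xi|)+\omega_2(|\mu|)\qquad\text{for all }\xi\in\R^n,\ \mu\in\R^m .
\]
\end{assumption}

\begin{definition}
System \eqref{eq:sys} is \emph{ISS} if there are $\beta\in\KL$ and $\gamma\in\K$ such that
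\begin{equation}\label{eq:iss}
 |x(k,\xi,u)|\le\beta(|\xi|,k)+\gamma(\nrm{u})\qquad\text{for all }k,\xi,u.
\end{equation}
It is \emph{expISS} if one can take $\beta(s,t)=C\kappa^ts$ with $C\ge1$ and $\kappa\in[0,1)$.
\end{definition}

\begin{definition}
A function $V$ is \emph{proper and positive definite}, with \emph{bounds} $\alpha_1,\alpha_2\in\Ki$, if $\alpha_1(|\xi|)\le V(\xi)\le\alpha_2(|\xi|)$ for all $\xi$. Such a function on $\R^n$ is a \emph{dissipative finite-step ISS Lyapunov function} if there are an integer $M\ge1$, a function $g\in\K$ and a positive definite $\rho$ with $\id-\rho\in\Ki$ such that
\begin{equation}\label{eq:diss}
 V(x(M,\xi,u))\le\rho(V(\xi))+g(\nrm{u})\qquad\text{for all }\xi,u.
\end{equation}
\end{definition}

The \emph{network data} consist of an integer $M\ge1$, proper and positive definite functions $\cV_i:\R^{n_i}\to\R_+$ with bounds $\alpha_{1i},\alpha_{2i}$, a gain map $\Gamma_\oplus$ with entries $\gamma_{ij}\in\Ki\cup\{0\}$, and input gains $\gamma_{iu}\in\K\cup\{0\}$. They are required to satisfy, for all $i,\xi,u$, either
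\begin{equation}\label{eq:max}
 \cV_i(x_i(M,\xi,u))\le\max\Big\{\max_j\gamma_{ij}(\cV_j(\xi_j)),\ \gamma_{iu}(\nrm{u})\Big\}
\end{equation}
or the weaker estimate
\begin{equation}\label{eq:sum}
 \cV_i(x_i(M,\xi,u))\le\max_j\gamma_{ij}(\cV_j(\xi_j))+\gamma_{iu}(\nrm{u}).
\end{equation}
The problem is to derive a Lyapunov function and ISS from such data and a small-gain condition.

\section{Construction of $\Omega$-Paths}\label{sec:path}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:elim}
Every gain map $T\not\ge\id$ has a decay path. If all $t_{ij}$ are linear or zero, the path can be chosen linear.
\end{lemma}

\begin{proof}
Testing the small-gain condition on the $i$th coordinate axis gives $t_{ii}<\id$. So $\sigma_1=\id$ works for $N=1$. For $N>1$, let $T'$ be the gain map on $\R_+^{N-1}$ with entries
\begin{equation}\label{eq:reduce}
 t'_{ij}:=\max\{t_{ij},\ t_{iN}\circ t_{Nj}\},\qquad i,j<N.
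\end{equation}
Suppose that $T'(s')\ge s'$, and extend $s'$ to $s\in\R^N_+$ by $s_N:=\max_{j<N}t_{Nj}(s'_j)$. Then $[T(s)]_N\ge s_N$, and $[T(s)]_i=[T'(s')]_i\ge s_i$ for $i<N$. Hence $s=0$, which shows $T'\not\ge\id$.

By induction, $T'$ has a decay path $(\sigma_1,\ldots,\sigma_{N-1})$. Put $a:=\max_{j<N}t_{Nj}\circ\sigma_j\in\Ki\cup\{0\}$. In view of \eqref{eq:reduce},
\[
 t_{ij}\circ\sigma_j<\sigma_i\quad\text{and}\quad t_{iN}\circ a<\sigma_i\qquad\text{for }i,j<N.
\]
Let $b\in\Ki$ be the minimum of $a+\id$ and of the functions $t_{iN}^{-1}\circ\sigma_i$ with $i<N$ and $t_{iN}\ne0$. Then $a<b$. We set $\sigma_N:=(a+b)/2\in\Ki$. The remaining inequalities in \eqref{eq:decaypath} follow from $a<\sigma_N$ for $i=N>j$, from $\sigma_N<b$ for $j=N>i$, and from $t_{NN}<\id$ for $i=j=N$. All operations used preserve linearity.
\end{proof}

\begin{proposition}\label{prop:path}
Every gain map $T\not\ge\id$ has an $\Omega$-path $\sigma$ with
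\begin{equation}\label{eq:half}
 T(\sigma(r))\le\sigma(r/2)\qquad\text{for all }r\ge0.
\end{equation}
\end{proposition}

\begin{proof}
Let $\tau$ be a decay path from Lemma~\ref{lem:elim}, and put $\theta:=\max\{\id/2,\ \max_{i,j}\tau_i^{-1}\circ t_{ij}\circ\tau_j\}$. Then $\theta\in\Ki$, $\theta<\id$ and $T\circ\tau\le\tau\circ\theta$.

Choose $\theta(1)=r_0<r_1<r_2=1$, and extend to all $k\in\Z$ by the rule $r_k=\theta(r_{k+2})$. This sequence is strictly increasing. A finite limit at either end is a fixed point of $\theta$, so $r_k\to0$ as $k\to-\infty$ and $r_k\to\infty$ as $k\to\infty$.

Define $\sigma(0):=0$ and $\sigma(2^k):=\tau(r_k)$, and interpolate linearly. Each $\sigma_i$ is in $\Ki$ and has a constant positive slope on each interval $[2^k,2^{k+1}]$. Thus $\sigma_i$ and $\sigma_i^{-1}$ are locally Lipschitz on $(0,\infty)$. For $r\in[2^{k+1},2^{k+2}]$ we have
\[
 T(\sigma(r))\le T(\tau(r_{k+2}))\le\tau(r_k)=\sigma(2^k)\le\sigma(r/2)<\sigma(r).\qedhere
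\]
\end{proof}

\section{A Finite-Step ISS Lyapunov Theorem}\label{sec:lyap}

Because of \eqref{eq:half}, only linear decay rates have to be considered.

\begin{proposition}\label{prop:iss}
Let Assumption~\ref{ass:K} hold, and let $V$ be proper and positive definite with bounds $\alpha_1,\alpha_2$. Suppose that for some $M\ge1$, $c\in(0,1)$ and $g\in\K\cup\{0\}$,
\begin{equation}\label{eq:contract}
 V(x(M,\xi,u))\le\max\{cV(\xi),\ g(\nrm{u})\}\qquad\text{for all }\xi,u.
\end{equation}
Then \eqref{eq:sys} is ISS. If $\alpha_1,\alpha_2,\omega_1$ are linear, it is expISS.
\end{proposition}

\begin{proof}
Write $x(k)=x(k,\xi,u)$. Shifting $u$ does not increase its norm, so iterating \eqref{eq:contract} gives
\[
 \alpha_1(|x(lM)|)\le V(x(lM))\le\max\{c^l\alpha_2(|\xi|),\ g(\nrm{u})\},\qquad l\in\N.
\]
With $\omega:=\id+\omega_1$, the numbers $y(k):=\max\{|x(k)|,\omega_2(\nrm{u})\}$ satisfy $y(k+1)\le\omega(y(k))$ by Assumption~\ref{ass:K}. As $\omega\ge\id$, we get $|x(k)|\le\omega^M(y(lM))$ for $l=\lfloor k/M\rfloor$. Since $l>k/M-1$, estimate \eqref{eq:iss} holds with
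\[
 \beta(s,t):=\omega^M\circ\alpha_1^{-1}\big(c^{\,t/M-1}\alpha_2(s)\big),\qquad
 \gamma:=\omega^M\circ\max\{\alpha_1^{-1}\circ g,\ \omega_2\}.
\]
If $\alpha_1,\alpha_2,\omega_1$ are linear, then $\beta(s,t)=C\kappa^ts$ with $\kappa=c^{1/M}$ and some $C\ge1$.
\end{proof}

\section{Relaxed ISS Small-Gain Theorems}\label{sec:sgt}

\subsection{Dissipative ISS small-gain theorems}

The first theorem contains \cite[Theorem~5.1]{GW}, where $d_i=\id+\delta_i$ with $\delta_i$ positive definite, and where ISS is concluded under the additional condition \eqref{eq:alphahat}.

\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass:K} hold, and let the network data satisfy \eqref{eq:max}. Let $D=\diag(d_i)$ with $d_i\in\Ki$ and $d_i\ge\id$, and suppose that $\Gamma_\oplus\circ D\not\ge\id$. For $\sigma\in\Ki^N$ put
\begin{equation}\label{eq:V}
 V_\sigma(\xi):=\max_i\ \sigma_i^{-1}\circ d_i^{-1}(\cV_i(\xi_i)).
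\end{equation}
Then the following statements hold.
\begin{enumerate}
\item There is an $\Omega$-path $\sigma$ for $\Gamma_\oplus\circ D$ such that $V_\sigma$ is a dissipative finite-step ISS Lyapunov function with $\rho=\id/2$.
\item If $\sigma$ is any decay path for $\Gamma_\oplus\circ D$ such that
\begin{equation}\label{eq:alphahat}
 \hat\alpha_i:=\id-\sigma_i^{-1}\circ d_i^{-1}\circ\sigma_i\in\Ki\qquad\text{for all }i,
\end{equation}
then $V_\sigma$ is a dissipative finite-step ISS Lyapunov function with $\rho=\id-\min_i\hat\alpha_i$.
\item System \eqref{eq:sys} is ISS.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T:=\Gamma_\oplus\circ D$. For any $\sigma\in\Ki^N$ put $p_i:=d_i\circ\sigma_i$. The function $V_\sigma$ is proper and positive definite, with bounds $\min_ip_i^{-1}\circ\alpha_{1i}$ and $\max_ip_i^{-1}\circ\alpha_{2i}$. If $r=V_\sigma(\xi)$, then $\cV_j(\xi_j)\le d_j(\sigma_j(r))$ for all $j$. Inserting this in \eqref{eq:max} and applying $p_i^{-1}$ gives
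\begin{equation}\label{eq:key}
 V_\sigma(x(M,\xi,u))\le\max\Big\{\max_ip_i^{-1}\big([T(\sigma(r))]_i\big),\ g(\nrm{u})\Big\},
\end{equation}
where $g:=\max\{\id,\ \max_ip_i^{-1}\circ\gamma_{iu}\}\in\Ki$.

For the $\Omega$-path of Proposition~\ref{prop:path} we have $[T(\sigma(r))]_i\le\sigma_i(r/2)\le p_i(r/2)$. So \eqref{eq:key} yields \eqref{eq:contract} with $c=1/2$. This proves (i), since a maximum is at most the sum, and it proves (iii) by Proposition~\ref{prop:iss}.

For any decay path we have $[T(\sigma(r))]_i\le\sigma_i(r)$. So \eqref{eq:key} yields \eqref{eq:diss} with $\rho=\max_ip_i^{-1}\circ\sigma_i\in\Ki$. Under \eqref{eq:alphahat}, $\id-\rho=\min_i\hat\alpha_i\in\Ki$, which proves (ii).
\end{proof}

The second theorem contains \cite[Theorem~5.4]{GW} in the same way.

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass:K} hold, and let the network data satisfy \eqref{eq:sum}. For $l=1,2$ let $D_l=\diag(d_{il})$, where $d_{il}=\id+\delta_{il}$ and $\delta_{il}\in\Ki$. Suppose that $D_2\circ D_1\circ\Gamma_\oplus\not\ge\id$. Then statements (i)--(iii) of Theorem~\ref{thm:max} hold, with $D_1\circ\Gamma_\oplus\circ D_2$ in place of $\Gamma_\oplus\circ D$ and with $d_{i2}$ in place of $d_i$ in \eqref{eq:V} and \eqref{eq:alphahat}.
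\end{theorem}

\begin{proof}
For $a,b\ge0$ and $\delta\in\Ki$, the cases $b\le\delta(a)$ and $b>\delta(a)$ give
\begin{equation}\label{eq:triangle}
 a+b\le\max\{(\id+\delta)(a),\ (\id+\delta^{-1})(b)\}.
\end{equation}
Hence \eqref{eq:sum} implies \eqref{eq:max} with the gain map $D_1\circ\Gamma_\oplus$ and the input gains $(\id+\delta_{i1}^{-1})\circ\gamma_{iu}$. If $D_1\circ\Gamma_\oplus\circ D_2(s)\ge s$, then $w:=D_2(s)$ satisfies $D_2\circ D_1\circ\Gamma_\oplus(w)\ge w$, so $w=0$ and $s=0$. Theorem~\ref{thm:max} therefore applies to $D_1\circ\Gamma_\oplus$ and $D_2$.
\end{proof}

This completes the proof of the two small-gain theorems.

\begin{remark}
Theorem~\ref{thm:max} allows $D=\id$, so under \eqref{eq:max} the plain condition $\Gamma_\oplus\not\ge\id$ implies ISS. For continuous $G$ and $\cV_i$ this is known from \cite[Theorem~10]{NGGRW}. In \cite[Remark~5.6]{GW} it is asked which factorizations $D_2\circ D_1$ of a given diagonal operator lead to \eqref{eq:alphahat}. We do not characterize them, but Theorem~\ref{thm:sum} shows that every factorization gives a Lyapunov function once the path is chosen suitably.
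\end{remark}

The Lyapunov theorem \cite[Theorem~4.1]{GW}, on which the original proof depends, is now a consequence of the case $N=1$.

\begin{corollary}
If Assumption~\ref{ass:K} holds and \eqref{eq:sys} has a dissipative finite-step ISS Lyapunov function $V$, then \eqref{eq:sys} is ISS.
\end{corollary}

\begin{proof}
Put $\alpha:=\id-\rho\in\Ki$ and $\gamma_{11}(r):=\frac12\big(r+\max_{[0,r]}\rho\big)$. Then $\gamma_{11}\in\Ki$ and $\gamma_{11}<\id$. If $2g(\nrm{u})\le\alpha(V(\xi))$, the right-hand side of \eqref{eq:diss} is at most $\gamma_{11}(V(\xi))$. Otherwise it is at most $\gamma_{1u}(\nrm{u})$, where $\gamma_{1u}:=\alpha^{-1}\circ(2g)+g$. Apply Theorem~\ref{thm:max} with $N=1$, $\cV_1=V$ and $D=\id$.
\end{proof}

\subsection{Non-conservative expISS small-gain theorems}

The last theorem comprises \cite[Corollaries~5.7 and~5.8, Theorem~5.9]{GW}. For the necessity part we follow the argument given there.

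\begin{theorem}\label{thm:exp}
The following statements are equivalent.
\begin{enumerate}
\item System \eqref{eq:sys} is expISS.
\item Assumption~\ref{ass:K} holds with linear $\omega_1$, and there are network data with linear $\alpha_{1i},\alpha_{2i},\gamma_{ij}\in\Ki$ that satisfy \eqref{eq:max} and $\Gamma_\oplus\not\ge\id$.
\item Statement (ii) holds with \eqref{eq:sum} in place of \eqref{eq:max}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Estimate \eqref{eq:iss} for $k=1$ and constant inputs gives Assumption~\ref{ass:K} with $\omega_1=C\id$ and $\omega_2=\gamma$. Choose $M\ge1$ with $C\kappa^M\le1/4$. Then
\[
 |x_i(M,\xi,u)|\le\tfrac14|\xi|+\gamma(\nrm{u})\le\max\Big\{\max_j\tfrac12|\xi_j|,\ 2\gamma(\nrm{u})\Big\}.
\]
This is \eqref{eq:max} with $\cV_i=|\cdot|$ and $\gamma_{ij}=\id/2$. Looking at a largest component of $s$ shows that $\Gamma_\oplus(s)\ge s$ forces $s=0$.

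(ii)$\Rightarrow$(iii) holds because \eqref{eq:max} implies \eqref{eq:sum}.

(iii)$\Rightarrow$(i). Lemma~\ref{lem:elim} gives a linear decay path $\sigma_i(r)=v_ir$. Choose $c_0\in(0,1)$ with $\gamma_{ij}(v_j)\le c_0v_i$ for all $i,j$. The function $V(\xi):=\max_i\cV_i(\xi_i)/v_i$ has linear bounds, and by \eqref{eq:sum}
\[
 V(x(M,\xi,u))\le c_0V(\xi)+\max_i\gamma_{iu}(\nrm{u})/v_i .
\]
Apply \eqref{eq:triangle} with $\delta=\varepsilon\id$, where $\varepsilon>0$ and $c:=(1+\varepsilon)c_0<1$. This gives \eqref{eq:contract}, and Proposition~\ref{prop:iss} shows expISS.
\end{proof}

\section{Example}\label{sec:example}

To illustrate Lemma~\ref{lem:elim}, let $N=3$ and let the nonzero gains be
\[
 \gamma_{12}(r)=r^2,\quad \gamma_{21}(r)=\tfrac14\sqrt r,\quad \gamma_{23}(r)=4r,\quad
 \gamma_{31}(r)=\tfrac18\sqrt r,\quad \gamma_{32}(r)=\tfrac18r .
\]
Eliminating the third subsystem by \eqref{eq:reduce} leaves $t'_{11}=0$, $t'_{12}(r)=r^2$, $t'_{21}(r)=\frac12\sqrt r$ and $t'_{22}(r)=\frac12r$. Eliminating the second leaves the single gain $r/4$. All diagonal entries that occur are less than $\id$.

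We now substitute back, starting from $\sigma_1=\id$. The function $\sigma_2(r)$ must lie strictly between $\frac12\sqrt r$ and $\sqrt r$, and we take $\sigma_2(r)=\frac34\sqrt r$. Then $\sigma_3(r)$ must lie strictly between $\frac18\sqrt r$ and $\frac3{16}\sqrt r$, and we take $\sigma_3(r)=\frac5{32}\sqrt r$. For this path, $\max_{i,j}\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j=\frac{25}{36}\id$. By \eqref{eq:key} with $D=\id$, for any network that satisfies \eqref{eq:max} with these gains, the function
\[
 V(\xi)=\max\Big\{\cV_1(\xi_1),\ \big(\tfrac43\cV_2(\xi_2)\big)^2,\ \big(\tfrac{32}5\cV_3(\xi_3)\big)^2\Big\}
\]
satisfies \eqref{eq:contract} with $c=25/36$.

\section{Conclusion}

For finite networks with globally $\K$-bounded dynamics, the relaxed small-gain theorems of \cite{GW} follow from one induction on the number of subsystems, one linear interpolation and one geometric iteration. The elimination step relies on the internal gains being combined by maximization, as they are in those theorems. We make no claim about other ways of aggregating the gains, or about infinite networks.

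\end{document}
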